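# Isotone retractions as generalized projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a mapping onto a simplicial cone in $\mathbb R^n$ is an isotone projection with respect to a strictly convex asymmetric norm if and only if it is a continuous, positively homogeneous, isotone retraction compatible with translations along faces. We also determine when a differentiable norm can be used. If the kernel of the retraction is convex, the only further condition is sharpness. In particular, the solution mapping of the linear complementarity problem of every nonsingular M-matrix, symmetric or not, is the metric projection for a smooth strictly convex norm. For M-matrices with symmetric zero pattern we give an explicit differentiable norm. It comes from a Dirichlet principle valid for all finite irreducible Markov chains.

**Keywords:** projections; isotone projection cone; isotone retraction; complementarity problem; M-matrix; Dirichlet principle

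**AMS Subject Classifications:** 90C33; 47H07; 52A21; 60J45

## 1. Introduction

Every way of measuring distance produces nearest point mappings. Given a closed convex cone $K\subset\mathbb R^n$ and a strictly convex, possibly asymmetric, norm $\varphi$, the generalized projection onto $K$ is

$$P_K^\varphi(x):=\operatorname{argmin}\{\varphi(x-y):y\in K\}. \tag{1}$$

Usually $\varphi$ is given and the mapping is studied. This article deals with the inverse problem: given an order preserving mapping onto $K$, decide whether it has the form (1).

The problem arises from complementarity theory. For $T:\mathbb R^n_+\to\mathbb R^n$ and $x\in\mathbb R^n$, consider finding $\rho$ and $y$ such that

$$(CP)\qquad \rho\ge0,\quad y=x+T(\rho)\ge0,\quad \langle\rho,y\rangle=0 .$$

If $T$ is a symmetric positive definite matrix $M$, then $x\mapsto y$ is the projection onto $\mathbb R^n_+$ for the scalar product given by $M^{-1}$. The theorem of Isac and Németh [11] says, in these terms, that the isotone Euclidean projections are exactly those given by *symmetric* nonsingular M-matrices. Their use in complementarity problems is developed in [12].

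The mapping $x\mapsto y$ remains isotone for nonsymmetric M-matrices and for many nonlinear $T$. Such mappings occur in optimal stopping, in stochastic games and in the oblique reflection of queueing networks [10]. In general they are not projections for any scalar product.

Ferreira and Németh [6] introduced generalized isotone projection cones as a geometric counterpart of the isotone retraction cones of [16], hoping for further applications. They proved that, for an even $\varphi$ differentiable off the origin, such a cone is simplicial, and that every simplicial cone occurs. In their examples the projection is the positive part $x\mapsto x^+$. Generalized projections are studied further in [7,14,15], and isotone cones in Banach spaces in [13]. To our knowledge, it has not been determined which isotone *mappings* are generalized projections.

Our main result answers this question for simplicial cones and positively homogeneous $\varphi$. A projection onto a cone is continuous and positively homogeneous, and it commutes with translations along the face on which it lands. We prove that an isotone retraction with these three properties is the projection for a smooth strictly convex asymmetric norm (Theorem 7). No differentiability, symmetry or integrability condition is imposed on the retraction.

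We then characterize the retractions that come from differentiable strictly convex norms (Theorem 8). When the kernel is convex, the additional condition is exactly the sharpness used in [6,16] (Corollary 9). It follows that the Isac–Németh theorem holds without symmetry: for such norms, the isotone projections with convex fibres correspond precisely to the nonsingular M-matrices (Theorem 11).

In the linear case we also construct a norm explicitly. To every finite irreducible Markov chain we attach a convex energy which is minimized by the solutions of all its Dirichlet and obstacle problems. Its convex conjugate is the energy of the time reversed chain, and for a reversible chain it is half the Dirichlet form (Theorem 15). It is differentiable and strictly convex modulo constants when the zero pattern of the rates is symmetric.

Some related results should be kept apart from ours.

- A linear complementarity problem with an M-matrix can be solved as a linear program, by the theory of least elements [4,5]. That objective is a linear function of $\rho$, not a norm of $x-y$.
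- Gaudillière and Landim [8] proved a Dirichlet principle for nonreversible chains. Their functional depends in general on the boundary sets, and its minimizer is the mean of the forward and backward equilibrium potentials. Ours does not depend on the boundary, and the equilibrium potential itself is a minimizer.
- Young's representation of consistent rationing rules by separable convex objectives [17] is an inverse theorem of a similar kind, in a different setting.

The article is organized as follows. Section 2 introduces admissible retractions and builds a norm from such a retraction. Section 3 contains the characterization theorems. Section 4 gives the explicit norm, and Section 5 closes with some remarks.

## 2. Admissible retractions

In this section we isolate the properties shared by all isotone projections and give examples of mappings having them.

We write $e_1,\dots,e_n$ for the canonical basis, $\mathbf 1$ for their sum, $w^+$ for the positive part of $w$, and $w^-=(-w)^+$. The symbol $\succeq$ denotes the order of symmetric matrices.

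A cone $K$ is *proper* if it is closed, convex, pointed and generating. Its polar is $K^\circ$, and $x\le y$ means $y-x\in K$. Mappings and real functions preserving the order are called *isotone*. When $K$ is simplicial we take its generators as a basis, so that $K=\mathbb R^n_+$.

An *asymmetric norm* is a convex, positively homogeneous function which is positive off the origin. It is a *norm* if it is even. We call it *strictly convex* if its unit sphere contains no segment. We call it *differentiable* or *smooth* if it is of class $C^1$ or $C^\infty$, respectively, off the origin. The differentiable strictly convex norms are the positively homogeneous members of the class considered in [6]. We use the following case of Theorem 9 of [6]:

$(\ast)$ *If $K$ is proper and $P_K^\varphi$ is isotone for a differentiable strictly convex norm $\varphi$, then $K$ is simplicial.*

A *retraction* onto $K$ is a mapping $\Psi:\mathbb R^n\to K$ fixing every point of $K$. It is *face invariant* if

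$$\Psi(x-\Psi(x)+y)=y \tag{2}$$

for every $x$ and every $y$ in the smallest face of $K$ containing $\Psi(x)$. We call a retraction *admissible* if it is continuous, positively homogeneous, isotone and face invariant.

Put $N:=\{\Psi(x)-x:x\in\mathbb R^n\}$. For a face invariant retraction, (2) with $y=0$ shows that the kernel $\Psi^{-1}(0)$ is $-N$. The complement $I-\Psi$ is *sharp* if $N\cap(-N)=\{0\}$.

**Proposition 1** *Let $K$ be proper and let $\varphi$ be a strictly convex asymmetric norm. Then $P_K^\varphi$ is a continuous, positively homogeneous, face invariant retraction. If $\varphi$ is a differentiable norm, then $I-P^\varphi_K$ is sharp.*

*Proof* Nearest points exist and are unique. This gives homogeneity and, by compactness, continuity.

A point $y\in K$ is nearest to $x$ if and only if some $u\in\partial\varphi(x-y)$ satisfies $u\in K^\circ$ and $\langle u,y\rangle=0$. Such a $u$ vanishes on the smallest face containing $y$, which proves (2).

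For the last statement we argue as in [6]. If $z\ne0$ and $\pm z\in N$, then $\nabla\varphi(z)=-\nabla\varphi(-z)$ lies in $K^\circ\cap(-K^\circ)=\{0\}$. This is impossible for a norm. ∎

**Proposition 2** *Let $Q:\mathbb R^n_+\to\mathbb R^n_+$ be isotone, positively homogeneous and a contraction in a weighted maximum norm. Then $(CP)$ with $T=I-Q$ has a unique solution for each $x$. The mapping $\Psi_Q:x\mapsto y$ is an admissible retraction onto $\mathbb R^n_+$, with $N=\{\rho-Q(\rho):\rho\ge0\}$.*

*Proof* The problem is equivalent to $\rho=(Q(\rho)-x)^+$ and $y=(x-Q(\rho))^+$. By the contraction principle, $\rho$ is unique, continuous and positively homogeneous in $x$. Iterating from $0$ shows that $\rho$ decreases when $x$ increases. Hence $y$ is isotone. For $x\ge0$ we have $\rho=0$ and $y=x$.

If $y'\ge0$ and $\langle\rho,y'\rangle=0$, then $(\rho,y')$ solves the problem with datum $x-y+y'$. This gives (2). Finally, every $\rho\ge0$ occurs, for $x=Q(\rho)-\rho$. ∎

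For example, take $Q_i(\rho)=\min_a\max_b\langle p_i^{ab},\rho\rangle$, with finitely many nonnegative vectors $p_i^{ab}$ whose coordinate sums are less than one. Then $\rho$ is the value of a discounted stochastic game with stopping.

A *nonsingular M-matrix* is a matrix $M=s(I-Q)$, where $s>0$ and $Q$ is a nonnegative matrix of spectral radius less than one. Its inverse is nonnegative, has positive principal minors, and is entrywise positive when $M$ is irreducible [3]. The matrix $Q$ is a contraction for the maximum norm weighted by $M^{-1}\mathbf 1$, so Proposition 2 applies. We write $P_M$ for the resulting retraction. For it, $N=M\mathbb R^n_+$.

*Remark 1* Face invariance does not follow from the other properties. On $\mathbb R^3$ let
$$\Psi(x)=\Big(1-\frac{\|x^-\|_1}{2\|x^+\|_1}\Big)^+x^+,$$
with $\Psi(x)=0$ for $x\le0$. This is a continuous, positively homogeneous, isotone retraction with sharp complement. However, (2) fails for $x=(-2,2,2)$ and $y=e_2$.

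### 2.1. *Properties of admissible retractions*

In this subsection $\Psi$ is an admissible retraction onto $\mathbb R^n_+$, and

$$S(w):=w+\Psi(-w).$$

We first describe $\Psi$ by thresholds, and then use them to construct convex functions.

**Lemma 3** *The following statements hold.*

(i) *$S(w)^+=w^+$ for all $w$. The set $N=S(\mathbb R^n)=\{w:S(w)=w\}$ is a closed cone containing $\mathbb R^n_+$, and $N\cap(-\mathbb R^n_+)=\{0\}$.*

(ii) *For each $j$ there is a continuous, isotone, positively homogeneous function $\Gamma_j\ge0$, independent of the $j$th coordinate, such that*
$$\Psi_j(-w)=(-w_j-\Gamma_j(w))^+ . \tag{3}$$
*Consequently the set $U(w):=\{j:w_j+\Gamma_j(w)>0\}$ increases with $w$, and $U(tw)=U(w)$ for $t>0$.*

(iii) *If $v\le w$ and $v_i=w_i$ for all $i\in U(w)$, then $S(v)=S(w)$ and $\Gamma_j(v)=\Gamma_j(w)$ for all $j$.*

(iv) *If $\Psi_l(x)>0$, then $l\notin U(\Psi(x)-x)$.*

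*Proof* (i) We have $0\le\Psi(x)\le\Psi(x^+)=x^+$. Hence $w\le S(w)\le w^+$. By (2) with $y=0$ we have $S\circ S=S$. Also $S(w)=0$ for $w\le0$. The assertions follow.

(ii) If $\Psi_j(x)>0$, then (2) gives
$$\Psi(x+se_j)=\Psi(x)+se_j\qquad\text{for all } s\ge-\Psi_j(x). \tag{4}$$
Moreover, $\Psi(x+te_j)/t=\Psi(x/t+e_j)\to e_j$ as $t\to\infty$, uniformly on bounded sets. Thus $\Psi_j(x+te_j)>0$ for large $t$.

By (4) and isotonicity, $s\mapsto\Psi_j(x+se_j)$ has the form $(s+\mathrm{const})^+$. This is (3), with
$$\Gamma_j(w)=-S_j(w-te_j)\qquad\text{for all large } t. \tag{5}$$
Since $t$ can be chosen locally uniformly, $\Gamma_j$ is continuous. Its other properties follow from those of $\Psi$ and from $\Psi(x)\le x^+$.

(iii) Let $l\notin U(w)$ and $t>0$. By (3), $\Psi_l(-w+te_l)\ge t$. Applying (4) at $-w+te_l$ with $s=-t$ gives $S(w-te_l)=S(w)$. Lowering a coordinate does not enlarge $U$, so we may lower the coordinates one at a time. Hence $S(v)=S(w)$. Applying this to $v-te_j\le w-te_j$ and using (5) gives the statement on $\Gamma_j$.

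(iv) Put $z=\Psi(x)-x$. By (2), $\Psi(e_l-z)=e_l$. By (3), this means $z_l+\Gamma_l(z)=0$. ∎

For $\varepsilon>0$ choose a $C^\infty$ probability density $\kappa$ supported in $[\varepsilon,2\varepsilon]^n$. For continuous $g$ put $\tilde g(w)=\int g(w-c)\kappa(c)\,dc$. Then $\tilde g$ is $C^\infty$, it is convex if $g$ is, and $\tilde g\to g$ locally uniformly as $\varepsilon\to0$.

**Lemma 4** *Let $g$ be continuous and isotone. Then $\tilde g\le g$ and $\nabla\tilde g\ge0$. If $g(v-te_l)=g(v)$ for all $v\le w$ and $t\ge0$, then $\partial_l\tilde g$ vanishes in a neighbourhood of $w$.*

*Proof* The first two statements are clear. If $\|w'-w\|_\infty<\varepsilon$, then $w'-c\le w$ on the support of $\kappa$. Hence $\tilde g(w'-te_l)=\tilde g(w')$ for all $t\ge0$. ∎

Fix a $C^\infty$ function $\eta:\mathbb R\to\mathbb R$ with $\eta=0$ on $(-\infty,0]$ and $\eta''>0$ on $(0,\infty)$. Fix also a cube $D=[-R,R]^n$.

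Call $F\in C^\infty(\mathbb R^n)$ *compatible* if, for every $w\in D$,
$$\nabla F(w)\ge0\qquad\text{and}\qquad\partial_lF(w)=0\ \text{ for all } l\notin U(w). \tag{6}$$
Let $\mathcal F$ be the convex cone of compatible functions with $\nabla^2F\succeq0$ on $D$.

Compatible convex functions are easy to find: $\sum_j\eta(w_j)$ is one. But this function does not depend on $\Psi$, so it cannot single $\Psi$ out. The key step is to obtain curvature in every direction that (6) leaves free, although the thresholds $\Gamma_j$ need not be convex.

**Lemma 5** *There is $F_1\in\mathcal F$ with the following property. If $w\in D$ and $\langle\nabla^2F_1(w)\xi,\xi\rangle=0$, then $\xi_j=0$ for all $j\in U(w)$.*

*Proof* Let $O_l$ be the set of those $w\in D$ for which some $F\in\mathcal F$ satisfies $\nabla^2F\succeq e_le_l^\top$ on a neighbourhood of $w$ in $D$. By taking finite sums, one function in $\mathcal F$ achieves this inequality on any given compact subset of $O_l$.

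For $I\subset\{1,\dots,n\}$, let $\pi_Iw$ be obtained from $w$ by replacing the coordinates outside $I$ by $-R$. Then $\pi_Iw\le w$ on $D$. We prove by induction on $|I|$ that
$$w\in D,\quad j\in I\cap U(\pi_Iw)\quad\Longrightarrow\quad w\in O_j. \tag{7}$$
There is nothing to prove for $I=\emptyset$.

Let $w^0\in D$ and $j\in I\cap U(\pi_Iw^0)$. Put $J=I\setminus\{j\}$ and
$$\gamma(w)=\Gamma_j(\pi_Jw)=\Gamma_j(\pi_Iw).$$
This function is continuous and isotone, and depends only on the coordinates in $J$. Choose $\varepsilon$ so small that $w^0_j+\tilde\gamma(w^0)>0$, and set
$$\psi(w)=\eta\big(w_j+\tilde\gamma(w)\big),\qquad A_l=D\cap\operatorname{supp}\partial_l\tilde\gamma .$$
The compact set $A_l$ is empty for $l\notin J$.

Suppose that $l\in J$ and $l\notin U(\pi_Jw)$. Then $l\notin U(\pi_Jv)$ for all $v\le w$. By Lemmas 3(iii) and 4, $\partial_l\tilde\gamma$ vanishes near $w$. Therefore
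$$A_l\subset\{w\in D:l\in U(\pi_Jw)\}\subset O_l, \tag{8}$$
where the second inclusion is the induction hypothesis.

We claim that $\psi$ is compatible. Its gradient is $\eta'\,b$, where $b=e_j+\nabla\tilde\gamma\ge0$ and $\eta'$ is evaluated at $w_j+\tilde\gamma(w)$. Let $w\in D$ and $l\notin U(w)$.

- If $l=j$, then $w_j+\tilde\gamma(w)\le w_j+\Gamma_j(w)\le0$, so $\eta'$ vanishes.
- If $l\ne j$, then $w\notin A_l$ by (8), because $U(\pi_Jw)\subset U(w)$. So $b_l(w)=0$.

Next we correct the Hessian of $\psi$. For $w\in D$ put $\Pi(w)=\sum_{l:\,w\in A_l}e_le_l^\top$. By (8) there is $F_0\in\mathcal F$ with $\nabla^2F_0\succeq\Pi$ on $D$. We have
$$\nabla^2\psi=\eta''\,bb^\top+\eta'\,\nabla^2\tilde\gamma .$$
If $w\in D\setminus A_l$, the $l$th row and column of $\nabla^2\tilde\gamma(w)$ vanish. Hence $\eta'\nabla^2\tilde\gamma\succeq-c\,\Pi$ on $D$ for some constant $c\ge0$. The compatible function $F=\psi+(c+1)F_0$ therefore satisfies
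$$\nabla^2F\succeq\eta''\,bb^\top+\Pi\quad\text{on }D. \tag{9}$$
In particular $F\in\mathcal F$.

Since $\xi_j=\langle b,\xi\rangle-\langle\nabla\tilde\gamma,\Pi\xi\rangle$, we have
$$\xi_j^2\le(1+\|\nabla\tilde\gamma\|_2^2)\big(\langle b,\xi\rangle^2+\|\Pi\xi\|_2^2\big).$$
The factor $\eta''$ in (9) is bounded away from zero near $w^0$. Thus a multiple of $F$ shows that $w^0\in O_j$, and (7) is proved.

Taking $I=\{1,\dots,n\}$ gives $\{w\in D:j\in U(w)\}\subset O_j$. The set on the left is a countable union of compact sets. For each $j$ and each of these sets, choose a member of $\mathcal F$ whose Hessian dominates $e_je_j^\top$ there. Let $F_1$ be the sum of all these functions, with positive weights so small that the series and all its derivatives converge locally uniformly. ∎

We now turn $F_1$ into a unit ball. The last step of the proof uses a familiar device for making convex extensions strictly convex (compare [1,9]).

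**Proposition 6** *Let $d:\mathbb R^n\to\mathbb R$ be isotone and sublinear, with $d\circ S=d$ and $d>0$ on $N\setminus\{0\}$. Let $0<\lambda\le1$ and suppose that*
$$d(-\lambda z)<d(z)\qquad\text{for all } z\in N\setminus\{0\}. \tag{10}$$
*Then $\Psi=P^\varphi_{\mathbb R^n_+}$ for a smooth strictly convex asymmetric norm $\varphi$. If $\lambda=1$, then $\varphi$ can be chosen to be a norm.*

*Proof* By compactness there are $\theta\in(0,1)$ and $c>0$ such that $d(-\lambda z)\le\theta d(z)$ and $d(z)\ge c\|z\|_\infty$ on $N$. By Lemma 3(i),
$$d(w)=d(S(w))\ge c\|w^+\|_\infty\qquad\text{for all } w.$$
So we may choose $D$ such that $\max\{d(w),d(-\lambda w)\}\le2$ implies $w\in\operatorname{int}D$.

By Lemmas 3(iii) and 4, $\tilde d\in\mathcal F$. Put $\beta=(1-\theta)/4$, and take $F_1$ from Lemma 5. Choose $\varepsilon,\delta>0$ so small that
$$F:=\tilde d+\delta F_1\in\mathcal F\qquad\text{satisfies}\qquad|F-d|\le\beta\ \text{ on }D.$$
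Then
$$z\in N\cap D,\quad F(z)\le1\quad\Longrightarrow\quad F(-\lambda z)\le\theta(1+\beta)+\beta\le1-2\beta. \tag{11}$$

*Step 1: a convex body with the required normals.* Let $\chi(t)=\eta(t-1+\beta)$ and $h=\chi(1)>0$. Define
$$H(w)=\chi(F(w))+\chi(F(-\lambda w)),\qquad B=\{w\in D:H(w)\le h\}.$$
The function $H$ is convex on $D$, and $H(0)=0$. On $B$ both $F(w)$ and $F(-\lambda w)$ are at most $1$, so $B\subset\operatorname{int}D$. Thus $B$ is a convex body with $0$ in its interior, and $\partial B=\{w\in D:H(w)=h\}$.

Let $C=N\cap\partial B$. By (11), the second term of $H$ vanishes near each $z\in C$. Hence
$$F(z)=1,\qquad\nabla H(z)=\chi'(1)\nabla F(z)\qquad(z\in C). \tag{12}$$
Put $\hat C=C$ if $\lambda<1$. If $\lambda=1$, then $H$ is even, and we put $\hat C=C\cup(-C)$.

*Step 2: no segment in $\partial B$ joins two distinct points $z,z'$ of $\hat C$.* Suppose that one does. By symmetry we may assume $z\in C$. Both terms of $H$ are convex and their sum is constant on the segment, so both are affine there. The second term vanishes near $z$, hence on the whole segment. Thus $F=1$ on the segment.

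By (11), $z'$ cannot lie in $-C$ when $\lambda=1$. So $z'\in C$. The second derivative of $F$ in the direction $z'-z$ vanishes at $z$ and at $z'$, and hence so does that of $F_1$. By Lemma 5, $z$ and $z'$ agree on $U(z)\cup U(z')$. If $v$ is their coordinatewise minimum, Lemma 3(iii) gives
$$z=S(z)=S(v)=S(z')=z',$$
a contradiction.

Let $Z$ be the convex hull of the compact set $\hat C$. Suppose that a convex combination of points of $\hat C$, with positive weights, lies in $\partial B$. A hyperplane supporting $B$ there contains all these points, so they coincide by what we have just proved. Therefore
$$Z\cap\partial B=\hat C. \tag{13}$$

*Step 3: strict convexity.* Let $(\ell_k)$ be a dense sequence in the open set of affine functions that are negative on $Z$. Put $G=\sum_k\varepsilon_k\,\eta\circ\ell_k$, with $\varepsilon_k>0$ so small that $G$ is $C^\infty$ and $G(0)<h$. If $\lambda=1$, replace $G$ by its even part.

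The function $G$ is convex and nonnegative, and $G$ and $\nabla G$ vanish on $Z$. For $w\notin Z$, the affine functions negative on $Z$ and positive at $w$ form a nonempty open set. So the gradients of the $\ell_k$ in this set span $\mathbb R^n$, and $\nabla^2G(w)$ is positive definite.

Let $B'=\{w\in D:H(w)+G(w)\le h\}\subset B$, and let $q$ be its Minkowski functional. On $\partial B'$, convexity gives
$$\langle\nabla(H+G)(w),w\rangle\ge h-G(0)>0.$$
By the implicit function theorem, $q$ is a smooth asymmetric norm. It is even if $\lambda=1$.

A segment in $\partial B'$ can have no point outside $Z$, because $H+G$ is constant on it. It therefore lies in $Z\cap\partial B=\hat C$, contrary to Step 2. So $q$ is strictly convex.

*Step 4: the projection.* Every $z\in N\setminus\{0\}$ is a positive multiple of a point of $C$, and $C\subset\partial B'$. By (12) and (6),
$$\nabla q(z)\ge0,\qquad\partial_lq(z)=0\quad\text{for } l\notin U(z).$$
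Let $x\notin\mathbb R^n_+$, $y=\Psi(x)$ and $z=y-x$. By Lemma 3(iv), $\langle\nabla q(z),y\rangle=0$. For every $y'\ge0$ we obtain
$$q(y'-x)\ge q(z)+\langle\nabla q(z),y'-y\rangle\ge q(z).$$
Thus $\varphi(w)=q(-w)$ has the required properties. ∎

## 3. Characterization of isotone projections

In this section we solve the inverse problem, first for asymmetric norms and then for norms. We then apply the results to complementarity problems.

**Theorem 7** *Let $K\subset\mathbb R^n$ be simplicial and $\Psi:\mathbb R^n\to K$. The following are equivalent.*

(a) *$\Psi$ is isotone and $\Psi=P_K^\varphi$ for a strictly convex asymmetric norm $\varphi$.*

(b) *$\Psi$ is an admissible retraction onto $K$.*

(c) *$\Psi$ is isotone and $\Psi=P_K^\varphi$ for a smooth strictly convex asymmetric norm $\varphi$.*

*Proof* Clearly (c) implies (a), and (a) implies (b) by Proposition 1.

Assume (b) and put $d(w)=\|w^+\|_1$. By Lemma 3(i), $d\circ S=d$ and $d>0$ on $N\setminus\{0\}$. Since $N$ is a closed cone, the ratio $d(-z)/d(z)$ is bounded on $N\setminus\{0\}$. So (10) holds for small $\lambda$, and Proposition 6 gives (c). ∎

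**Theorem 8** *Let $K\subset\mathbb R^n$ be proper and $\Psi:\mathbb R^n\to K$. The following are equivalent.*

(a) *$\Psi$ is isotone and $\Psi=P_K^\varphi$ for a differentiable strictly convex norm $\varphi$.*

(b) *$K$ is simplicial, $\Psi$ is an admissible retraction onto $K$, and there is an isotone sublinear function $d$ such that*
$$d(\Psi(x)-x)=d(-x)\ \ \text{for all }x,\qquad d(-z)<d(z)\ \ \text{for all } z\in N\setminus\{0\}.$$

(c) *$\Psi$ is isotone and $\Psi=P_K^\varphi$ for a smooth strictly convex norm $\varphi$.*

*Proof* Assume (a). Then $K$ is simplicial by $(\ast)$, and $\Psi$ is admissible by Proposition 1. The function $d(w)=\min\{\varphi(w+y):y\in K\}$ is isotone and sublinear, and $d(w)=\varphi(S(w))=d(S(w))$. For $z\in N\setminus\{0\}$ we have
$$d(-z)\le\varphi(-z)=\varphi(z)=d(z).$$
Equality would mean $-z\in N$, which sharpness excludes. This proves (b).

Assume (b). Since $d(z)+d(-z)\ge0$, we have $d>0$ on $N\setminus\{0\}$. Proposition 6 with $\lambda=1$ gives (c), and (c) implies (a). ∎

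Condition (b) does not require $d$ to be smooth or strictly convex, and a very simple $d$ often suffices.

**Corollary 9** *Let $\Psi$ be an admissible retraction onto a simplicial cone.*

(i) *If there is $a\in\mathbb R^n$ with $\langle a,z\rangle>0$ for all $z\in N\setminus\{0\}$, then $\Psi$ is the projection for a smooth strictly convex norm.*

(ii) *If the kernel of $\Psi$ is convex, then $\Psi$ is the projection for a differentiable strictly convex norm if and only if $I-\Psi$ is sharp.*

*Proof* (i) All coordinates of $a$ are positive, since $e_i\in N$. Let $d(w)=\langle a,w^+\rangle$. Then $d\circ S=d$ and $d(z)-d(-z)=\langle a,z\rangle$, so Theorem 8 applies.

(ii) Necessity is part of Proposition 1. Conversely, if $I-\Psi$ is sharp, then $N$ is a pointed closed convex cone, and (i) applies. ∎

*Remark 2* Without convexity of the kernel, sharpness is not sufficient. Let $n=3$, $\mu>4$ and
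$$\Psi_j(x)=\Big(x_j-\mu\min_{i\ne j}x_i^-\Big)^+ .$$
This retraction is admissible, since the translations in (2) do not change $x^-$. If $z\in N$ has a negative coordinate, then its other two coordinates are positive. Hence $I-\Psi$ is sharp.

Let $\varphi$ be any norm. By symmetry assume that $\varphi(e_3)$ is the largest of the $\varphi(e_i)$. For $x=(-1,-1,\mu)$ we have $\Psi(x)=0$, whereas
$$\varphi(x)\ge(\mu-2)\varphi(e_3)>2\varphi(e_3)\ge\varphi(x-\mu e_3).$$
So $\Psi$ is the projection for an asymmetric norm, but for no norm.

**Corollary 10** *For every $Q$ as in Proposition 2, the mapping $\Psi_Q$ is the projection for a smooth strictly convex asymmetric norm. A norm can be used if some $a\in\mathbb R^n$ satisfies $\langle a,Q(\rho)\rangle<\langle a,\rho\rangle$ for all nonzero $\rho\ge0$. In particular, for every nonsingular M-matrix $M$, the mapping $P_M$ is the projection for a smooth strictly convex norm.*

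*Proof* Apply Theorem 7 and Corollary 9(i). For $P_M$ take $a=(M^\top)^{-1}\mathbf 1$. ∎

Every Euclidean projection has convex fibres $\Psi^{-1}(y)$. The next theorem shows that, among mappings with convex fibres, passing from scalar products to norms removes exactly the symmetry from the theorem of Isac and Németh.

**Theorem 11** *Let $K$ be proper and $\Psi:\mathbb R^n\to K$. The following are equivalent.*

(a) *$\Psi$ is an isotone projection onto $K$ for a differentiable strictly convex norm, and its fibres are convex.*

(b) *$K$ is simplicial and, in the basis of its generators, $\Psi=P_M$ for a nonsingular M-matrix $M$.*

*Proof* The fibre of $P_M$ over $y$ is $\{y-M\rho:\rho\ge0,\ \langle\rho,y\rangle=0\}$, which is convex. So (b) implies (a) by Corollary 10.

Assume (a). By $(\ast)$ we may take $K=\mathbb R^n_+$. Put $w^i=e_i-t(\mathbf 1-e_i)$. For large $t$, continuity and homogeneity give $\Psi_j(-w^i)>0$ for all $j\ne i$. Let $M$ have the columns $m_i=S(w^i)$. By Lemma 3(i), its diagonal entries equal $1$ and its other entries are nonpositive.

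By (2) and homogeneity, $\Psi(y-sm_i)=y$ whenever $s\ge0$, $y\ge0$ and $y_i=0$. Convexity of the fibres then gives
$$\Psi(y-M\rho)=y\qquad\text{whenever }\ \rho\ge0,\ y\ge0,\ \langle\rho,y\rangle=0. \tag{14}$$

Suppose that $M$ is not a nonsingular M-matrix. The Perron–Frobenius theorem gives a nonzero $\rho\ge0$ with $M\rho\le0$. Since $M\rho\in N$ by (14), Lemma 3(i) yields $M\rho=0$. If $\rho_k>0$, then $-m_k$ is a nonnegative combination of the other columns, so $\pm m_k\in N$. This contradicts sharpness. Hence $M$ is a nonsingular M-matrix, and (14) shows that $\Psi=P_M$. ∎

The smooth norms of Corollary 10 cannot in general have everywhere positive curvature.

**Proposition 12** *Let $n\ge4$ and let $M$ be an irreducible nonsingular M-matrix. Suppose that $P_M$ is the projection for a norm $\varphi$ such that, off the origin, $\varphi^2$ is $C^2$ with positive definite Hessian. Then $\Delta M^{-1}$ is symmetric for some positive diagonal matrix $\Delta$, and $P_M$ is the projection for a scalar product.*

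*Proof* If $\rho\ge0$ and $\rho_j=0$, then $P_M(e_j-M\rho)=e_j$, so $(\partial_j\varphi^2)(M\rho)=0$. Fix $k$ and let $W$ be the Hessian of $\varphi^2$ at $Me_k$. One-sided differentiation at $\rho=e_k$ gives $(WM)_{ji}=0$ for $j\ne k$ and $i\ne j$.

Write $M^{-1}=(g_{ij})$, a positive matrix. For $j\ne k$, the $j$th row of $W$ is then $\alpha_j$ times the $j$th row of $M^{-1}$, where $\alpha_j=W_{jj}/g_{jj}>0$. Symmetry of $W$ gives $\alpha_ig_{ij}=\alpha_jg_{ji}$ for $i,j\ne k$.

Since $n\ge4$, every triple of indices avoids some $k$. Hence $g_{ij}g_{jl}g_{li}=g_{ji}g_{lj}g_{il}$ for all $i,j,l$. So $\Delta=\operatorname{diag}(g_{1i}/g_{i1})$ makes $\Delta M^{-1}$ symmetric. This matrix has positive principal minors, so it is positive definite. The gradient of its quadratic form at $M\rho$ is $2\Delta\rho$, so the associated projection is $P_M$. ∎

## 4. An explicit norm in the linear case

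In this section we give a formula for a norm associated with $P_M$. It is natural to work with Markov chains.

Let $\Omega$ be a finite set with at least two points. Let $L$ be an irreducible matrix indexed by $\Omega$, with nonpositive off-diagonal entries and with all row and column sums zero. An irreducible Markov chain with rates $r_{ij}$ and invariant distribution $\pi$ gives such a matrix by $L_{ij}=-\pi_ir_{ij}$ for $i\ne j$. The transpose $L^\top$ corresponds to time reversal. The kernels of $L$ and $L^\top$ consist of the constants.

For $f\in\mathbb R^\Omega$ put $\operatorname{osc}f=\max f-\min f$. For $\zeta\in\mathbb R^\Omega$ with zero sum put
$$|\zeta|=\sum_i\zeta_i^+=\max\{\langle\zeta,v\rangle:\operatorname{osc}v\le1\}.$$
We define the *energy* of $f$ by
$$\Phi_L(f):=\int_0^\infty E(t,f)\,dt,\qquad E(t,f):=\min\{|Lg|:\operatorname{osc}(f-g)\le t\}. \tag{15}$$
Here $E$ is a best approximation functional of the kind used in real interpolation [2].

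The function $\Phi_L$ is convex, even and homogeneous of degree two, and it vanishes exactly on the constants. Hence $\sqrt{2\Phi_L}$ is a norm modulo constants. The minimax theorem gives
$$E(t,f)=\max\{\langle Lf,v\rangle-t|L^\top v|:\operatorname{osc}v\le1\}. \tag{16}$$

A *condenser* is a pair $C=(A,B)$ of disjoint nonempty subsets of $\Omega$. Its *equilibrium potential* $h_C$ is the unique function with $h_C=1$ on $A$, $h_C=0$ on $B$ and $Lh_C=0$ elsewhere. By the maximum principle, $0\le h_C\le1$. Also $Lh_C\ge0$ on $A$ and $Lh_C\le0$ on $B$. Let $h_C^*$ be the corresponding function for $L^\top$.

Write $C'\subset C$ if $A'\subset A$ and $B'\subset B$. In that case the sign conditions give
$$\langle Lh_{C'},h^*_C\rangle=|Lh_{C'}|,\qquad\langle Lh_C,h^*_{C'}\rangle=|L^\top h^*_{C'}|.$$
Taking $C'=C$ shows that $|Lh_C|=|L^\top h_C^*|$. This number is the capacity $\operatorname{cap}C$, whose invariance under time reversal is well known [8]. Thus, although $L$ need not be symmetric,
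$$\langle Lh_{C'},h^*_C\rangle=\langle Lh_C,h^*_{C'}\rangle=\operatorname{cap}C'\qquad(C'\subset C). \tag{17}$$

A *flag* is a decreasing family of condensers $C(s)=(A(s),B(s))$, $0\le s<\tau$, which is constant on each of finitely many intervals $[s_k,s_{k+1})$. It *represents* $f$ if $f-\int_0^\tau h_{C(s)}\,ds$ is constant.

**Lemma 13** *Every nonconstant $f$ is represented by a flag with $C(0)=(\{Lf>0\},\{Lf<0\})$. It is also represented by a flag in which every $B(s)$ contains all minimum points of $f$.*

*Proof* Let $C=(\{Lf>0\},\{Lf<0\})$. Subtract from $f$ the largest multiple of $h_C$ for which no coordinate of $Lf$ changes sign. The support of $Lf$ strictly decreases. Repeating this until $Lf=0$ gives the first flag.

All its potentials vanish on the last set $B(s)$. Hence $f-\min f=\int_0^\tau h_{C(s)}\,ds$, and every $h_{C(s)}$ vanishes at the minimum points of $f$. Adding these points to every $B(s)$ does not change the potentials, and gives the second flag. ∎

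**Lemma 14** *Let a flag represent $f$. Put $c(s)=\operatorname{cap}C(s)$ and $u=\int_0^\tau h^*_{C(s)}\,ds$. Then*
$$\Phi_L(f)=\Phi_{L^\top}(u)=\tfrac12\langle Lf,u\rangle=\int_0^\tau s\,c(s)\,ds, \tag{18}$$
$$\Phi_L(f')\ge\Phi_L(f)+\langle L(f'-f),u\rangle\qquad\text{for all } f'. \tag{19}$$

*Proof* For $t<\tau$, taking $v=h^*_{C(t)}$ in (16) gives
$$E(t,f')\ge\langle Lf',h^*_{C(t)}\rangle-t\,c(t). \tag{20}$$
By (17), $\langle Lf,h^*_{C(t)}\rangle=t\,c(t)+\int_t^\tau c$. Hence $E(t,f)\ge\int_t^\tau c$. The function $g=\int_t^\tau h_{C(s)}\,ds$ satisfies $\operatorname{osc}(f-g)\le t$ and $|Lg|\le\int_t^\tau c$. So $E(t,f)=\int_t^\tau c$ for $t<\tau$. Also $E(t,f)=0$ for $t\ge\tau$.

Integration gives the values of $\Phi_L(f)$ and $\langle Lf,u\rangle$ in (18). The same flag represents $u$ with respect to $L^\top$, which gives the value of $\Phi_{L^\top}(u)$. Integrating (20) over $[0,\tau)$ gives $\Phi_L(f')\ge\langle Lf',u\rangle-\Phi_L(f)$, which is (19). ∎

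**Theorem 15** *The energy (15) has the following properties.*

(i) *For every $u$,*
$$\Phi_{L^\top}(u)=\max_f\{\langle Lf,u\rangle-\Phi_L(f)\}.$$
*If $L$ is symmetric, then $\Phi_L(f)=\frac12\langle Lf,f\rangle$.*

(ii) *If $(f'_i-f_i)(Lf)_i\ge0$ for all $i$, then $\Phi_L(f')\ge\Phi_L(f)$. In particular,*
$$\operatorname{cap}(A,B)=\min\{2\Phi_L(f):f=1\text{ on }A,\ f=0\text{ on }B\},$$
*and the minimum is attained at the equilibrium potential.*

(iii) *If $L(f'-f)\ge0$ at every point where $f>\min f$, then $\Phi_L(f')\ge\Phi_L(f)$.*

(iv) *Suppose that $L_{ij}=0$ if and only if $L_{ji}=0$. Then $\Phi_L$ is piecewise quadratic, has a Lipschitz gradient, and is strongly convex modulo constants. In this case the inequalities in (ii) and (iii) are strict unless $f'-f$ is constant.*

The hypothesis of (ii) holds whenever $f$ solves a Dirichlet problem or an obstacle problem for $L$, and $f'$ satisfies the same constraints.

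*Proof* Constant functions are trivial in each part, so we disregard them.

(i) Represent $u$ by a flag with respect to $L^\top$, and let $f$ be represented by the same flag with respect to $L$. By (19), $f$ attains the maximum. By (18), the maximum equals $\Phi_{L^\top}(u)$. If $L$ is symmetric, then $u-f$ is constant in Lemma 14.

(ii) Use the first flag of Lemma 13. Then $L^\top u$ is nonnegative on $\{Lf>0\}$, nonpositive on $\{Lf<0\}$ and zero elsewhere. So $\langle f'-f,L^\top u\rangle\ge0$, and (19) applies. A constant flag with $\tau=1$ gives $2\Phi_L(h_C)=\operatorname{cap}C$.

(iii) Use the second flag of Lemma 13. Then $u\ge0$, and $u=0$ at the minimum points of $f$. Again (19) applies.

(iv) Let a flag represent $f$, and let $t$ be interior to an interval on which the flag is constant. We show that the maximizer $v$ in (16) is unique up to a constant. Put
$$h=h_{C(t)},\qquad g=\int_t^\tau h_{C(s)}\,ds,\qquad k=\int_0^t h_{C(s)}\,ds.$$
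Then $E(t,f)=|Lg|$, $\min k=0$ and $\max k=t$. A maximizer must therefore satisfy
$$\langle Lg,v\rangle=|Lg|,\qquad\langle k,L^\top v\rangle=t|L^\top v|.$$
Normalize $v$ so that $0\le v\le1$. The first equation gives $v=1$ on $\{Lg>0\}\supset\{Lh>0\}$ and $v=0$ on $\{Lg<0\}\supset\{Lh<0\}$. The second shows that $L^\top v$ can be positive only where $k=t$, and hence $h=1$. Likewise, it can be negative only where $h=0$.

Let $X=\{h=1,\ Lh=0\}$. By the maximum principle, every neighbour of a point of $X$ lies in $\{h=1\}$. Since the zero pattern is symmetric, neighbours are the same for $L$ and $L^\top$. We know that $L^\top v\ge0$ on $X$ and $v=1$ on $\{h=1\}\setminus X$.

If $v$ had a minimum less than $1$ on $X$, all neighbours of a minimum point would also be minimum points in $X$. Irreducibility would give $X=\Omega$, which is false. Hence $v=1$ on $\{h=1\}$. In the same way, $v=0$ on $\{h=0\}$. Elsewhere $L^\top v=0$, so $v$ is determined.

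It follows that $E(t,\cdot)$ is differentiable at $f$ for all but finitely many $t<\tau$. For $t>\tau$ it vanishes near $f$. By dominated convergence, the convex function $\Phi_L$ is differentiable at $f$. By (19), its gradient is $L^\top u$.

This gradient is linear on each of the cones
$$\Big\{\mathrm{const}+\sum_ka_kh_{C_k}:a_k\ge0\Big\},\qquad C_1\supset C_2\supset\cdots,$$
and finitely many such cones cover $\mathbb R^\Omega$. So $\Phi_L$ is piecewise quadratic with a Lipschitz gradient. The same holds for $\Phi_{L^\top}$. By (i), $\Phi_L$ is then strongly convex modulo constants, and (19) is strict unless $f'-f$ is constant. ∎

We return to a nonsingular M-matrix $M$. Multiplying $M$ on the right by a positive diagonal matrix does not change $P_M$. Multiplying it on the left only rescales the coordinates. Using the diagonals $M^{-1}\mathbf 1$ on the right and $(M^\top)^{-1}\mathbf 1$ on the left, we may therefore assume that $M$ has positive row and column sums. On $\Omega=\{0,1,\dots,n\}$ put
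$$L=\begin{pmatrix}\mathbf 1^\top M\mathbf 1&-\mathbf 1^\top M\\-M\mathbf 1&M\end{pmatrix},\qquad\varphi_M(z)=\sqrt{2\Phi_L\big((0,M^{-1}z)\big)} .$$

**Corollary 16** *Let $M$ be a nonsingular M-matrix with positive row and column sums. Then $\varphi_M$ is a norm, and for every $x$ the point $P_M(x)$ is a $\varphi_M$-nearest point of $\mathbb R^n_+$ to $x$. If $M$ has a symmetric zero pattern, then $\varphi_M$ is differentiable and strictly convex, and $P_M=P^{\varphi_M}_{\mathbb R^n_+}$. If $M$ is symmetric, then $\varphi_M(z)^2=\langle M^{-1}z,z\rangle$.*

*Proof* Let $y=P_M(x)=x+M\rho$ and $y'\ge0$. Put $f=(0,\rho)$ and $f'=(0,M^{-1}(y'-x))$. Then $\min f=0$. Wherever $\rho_i>0$ we have
$$(L(f'-f))_i=y'_i-y_i=y'_i\ge0.$$
Now apply parts (iii), (iv) and (i) of Theorem 15. ∎

## 5. Final remarks

Generalized isotone projection cones are simplicial by [6], so they give no new cones up to linear isomorphism. They do give many new mappings. Each admissible retraction onto a simplicial cone is a projection for an asymmetric norm, and each complementarity problem with a nonsingular M-matrix is a nearest point problem for a norm.

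Three questions remain open here.

1. We have treated only positively homogeneous $\varphi$, whereas [6] allows more general convex functions. Extending Theorem 7 would require a version of Lemma 5 on the whole space.
2. When the kernel is not convex, the criterion of Theorem 8 involves an auxiliary function. Remark 2 shows that sharpness cannot replace it, and a direct test would be useful.
3. Formula (15) makes sense for generators of Markov processes on general state spaces. It would be interesting to know how much of Theorem 15 survives there, in particular for parabolic obstacle problems.

## References

[1] D. Azagra and C. Mudarra, *Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$*, Proc. Lond. Math. Soc. 114 (2017), pp. 133–158.

[2] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*, Springer, Berlin, 1976.

[3] A. Berman and R.J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

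[4] R.W. Cottle, J.-S. Pang, and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[5] R.W. Cottle and A.F. Veinott, Jr., *Polyhedral sets having a least element*, Math. Program. 3 (1972), pp. 238–249.

[6] O.P. Ferreira and S.Z. Németh, *Generalized isotone projection cones*, Optimization 61 (2012), pp. 1087–1098.

[7] O.P. Ferreira and S.Z. Németh, *Generalized projections onto convex sets*, J. Global Optim. 52 (2012), pp. 831–842.

[8] A. Gaudillière and C. Landim, *A Dirichlet principle for non reversible Markov chains and some recurrence theorems*, Probab. Theory Related Fields 158 (2014), pp. 55–89.

[9] M. Ghomi, *Strictly convex submanifolds and hypersurfaces of positive curvature*, J. Differential Geom. 57 (2001), pp. 239–271.

[10] J.M. Harrison and M.I. Reiman, *Reflected Brownian motion on an orthant*, Ann. Probab. 9 (1981), pp. 302–308.

[11] G. Isac and A.B. Németh, *Monotonicity of metric projections onto positive cones of ordered Euclidean spaces*, Arch. Math. 46 (1986), pp. 568–576.

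[12] G. Isac and A.B. Németh, *Projection methods, isotone projection cones, and the complementarity problem*, J. Math. Anal. Appl. 153 (1990), pp. 258–275.

[13] J. Li, *Isotone cones in Banach spaces and applications to best approximations of operators without continuity conditions*, arXiv:1710.04963 (2017).

[14] A.B. Németh and S.Z. Németh, *About the kernel of the strongly quasiconvex function generated projection*, Optimization 75 (2026), pp. 3273–3293.

[15] A.B. Németh and S.Z. Németh, *Converses of Moreau's decomposition theorem*, arXiv:2610.22106 (2026).

[16] S.Z. Németh, *Characterization of latticial cones in Hilbert spaces by isotonicity and generalized infimum*, Acta Math. Hungar. 127 (2010), pp. 376–390.

[17] H.P. Young, *On dividing an amount according to individual claims or liabilities*, Math. Oper. Res. 12 (1987), pp. 398–414.
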